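# EXACT COMPLEXITY OF PURELY REVERSE CONVEX QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

A minimization problem on a box is called purely reverse convex if its objective function is concave and every constraint requires a convex function to be nonnegative. For rational quadratic data, its exact decision version is shown to be complete for $\mathrm{NP}^{\mathrm{PosSLP}}$, that is, for NP with an oracle for the sign of an integer given by a straight-line program. The upper bound extends to polynomial data whose Hessians have fixed kernels and are definite off these kernels, with a modulus given in the input. Consequently, the quadratic problem is in NP if and only if PosSLP is. Moreover, monotone polynomial systems can be converted in polynomial time into purely reverse convex quadratic systems, preserving feasibility, if and only if $\exists\mathbb R=\mathrm{NP}^{\mathrm{PosSLP}}$. Packing balls of given rational radii into a box also lies in $\mathrm{NP}^{\mathrm{PosSLP}}$.

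**Keywords** Global optimization, Reverse convex programming, Monotone programming, Existential theory of the reals, PosSLP

**2020 MR Subject Classification** 90C26, 90C60, 68Q17

## §1. Introduction

The subject of this paper is the problem

$$\min\ f(x),\qquad \text{s.t.}\quad g_i(x)\ge 0,\ \ i=1,\cdots,m,\qquad x\in X, \tag{1.1}$$

where $X\subset\mathbb R^n$ is a box with rational vertices and nonempty interior, and $-f,g_1,\cdots,g_m$ are rational polynomials that are convex on $X$. We call (1.1) *purely reverse convex*. Linear equalities and inequalities are allowed, but no other convex constraint is.

A standard approach to a nonconvex problem is to convert it into one with more structure. Strictly monotone problems can be converted into concave minimization, reverse convex or canonical D. C. problems (see [9, 18]). Wu, Bai and Zhang [19] brought non-monotone objective functions into this scheme. They modify the objective function by large terms built from the monotone equality constraints, and then keep only one side of each equality.

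In general, the resulting problems contain curvature of both signs, for instance a convex objective function together with reverse convex constraints. The form (1.1) is more rigid. The convex hull of its feasible set is a polytope [8], and for strictly concave $f$ it reduces to finitely many convex problems [15]. It is therefore natural to ask which problems can be converted, exactly and efficiently, all the way into (1.1).

This is a question about the complexity of the decision version of (1.1), which asks whether some feasible point has $f(x)\le v$. For general polynomial data this decision problem is complete for $\exists\mathbb R$, the class of problems that reduce in polynomial time to the real solvability of polynomial systems. That class has recently been placed in the counting hierarchy [10, 12]. The problem (1.1) is NP-hard, because $x^2-x\ge0$ defines a binary variable on $[0,1]$. It is in NP when one function is quadratic and the others are linear [16].

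Miltzow and Schmiermann [11] proved that linear constraints, one convexly curved type of inequality and one concavely curved type together give $\exists\mathbb R$-completeness, under mild technical conditions. They left open the case in which only concavely curved, that is, reverse convex, inequalities occur. This case includes packing disks into a square, which is NP-hard [7], while many other packing problems are $\exists\mathbb R$-complete [2]. To our knowledge, no upper bound below $\exists\mathbb R$ has been published for it.

We determine the complexity for quadratic data. Let PosSLP be the problem, introduced in [3], of deciding whether an integer given by a straight-line program is positive. The class $\mathrm{NP}^{\mathrm{PosSLP}}$ corresponds to guessing bits and checking them with exact unit-cost arithmetic (see [3, 6]). One has

$$\mathrm{NP}\subset \mathrm{NP}^{\mathrm{PosSLP}}\subset\exists\mathbb R,$$

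and it is not known whether either inclusion is strict. We prove that the quadratic case of (1.1) is complete for the middle class. The upper bound also holds for polynomials of higher degree under the curvature condition in Assumption 3.1. Thus no polynomial-time conversion brings all monotone polynomial problems into purely reverse convex quadratic form, unless $\exists\mathbb R=\mathrm{NP}^{\mathrm{PosSLP}}$.

The proofs use several earlier ideas. For the lower bound we follow [19] in adding large multiples of expressions that vanish on the feasible set. We also simulate multiplication by a curved function at very small arguments, as in [11]. PosSLP was reduced to semidefinite feasibility in [13] by another construction. The upper bound starts from the observation behind [15], and uses Newton's method to produce exponentially many digits, as in [3, 14]. The difficulty is that the relevant equations may be doubly exponentially ill-conditioned, so a starting point with polynomially many bits need not suffice. We overcome this by enforcing the constraints one scale at a time. This step uses column pivoting [5], and is similar in spirit to the layering of [17].

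Section 2 gives a transformation of arbitrary $\mathrm{NP}^{\mathrm{PosSLP}}$ problems into reverse convex quadratic systems. Section 3 constructs short certificates of feasibility. Section 4 establishes the equivalence and its consequences.

## §2. Reverse Convexification Transformation

We first fix the terminology. Coefficients are written in binary and exponents in unary. All reductions are polynomial-time many-one reductions.

**Definition 2.1.** A *straight-line program* is a finite sequence of values, each of which is $1$, an input, or the sum, difference or product of two earlier values. Its *length* is the number of values. If division by nonzero values is also allowed, it is called a *rational program*. PosSLP asks whether the last value of a given straight-line program without inputs is positive.

By keeping numerators and denominators separately, one can find the sign of any value of a rational program without inputs in polynomial time with a PosSLP oracle.

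**Definition 2.2.** A *purely reverse convex system* is a system

$$g_i(x)\ge0,\quad i=1,\cdots,m,\qquad x\in X, \tag{2.1}$$

with $X$ and $g_i$ as in (1.1). RCQ is the problem of deciding whether (2.1) is feasible when all $g_i$ have degree at most two.

The decision version of (1.1) has the form (2.1), since $v-f$ is convex.

**Lemma 2.1.** *Let $\mathcal L\in \mathrm{NP}^{\mathrm{PosSLP}}$. From a word $w$ one can compute in polynomial time a straight-line program with inputs $\beta_1,\cdots,\beta_N$ and marked values $F_1,\cdots,F_J$, such that $w\in\mathcal L$ if and only if some $\beta\in\{0,1\}^N$ satisfies*

$$F_j(\beta)\ge1,\qquad j=1,\cdots,J. \tag{2.2}$$

**Proof.** Let $\beta$ encode the nondeterministic choices, the oracle queries and the claimed answers, with the number and the lengths of the queries padded to a common polynomial bound. A Boolean circuit of polynomial size checks that, with these choices and answers, the machine asks these queries and accepts. We write its conjunctions as $uv$ and its negations as $1-u$, and mark its output.

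Encode each instruction of a query by indicator bits for its operation and its operands. An operand is then the sum of the earlier values multiplied by their indicator bits, and the operation is selected in the same way. Hence one fixed straight-line program computes the value $V$ of the encoded query. If $\alpha\in\{0,1\}$ is the claimed answer, we mark $\alpha V+(1-\alpha)(1-V)$. This integer is at least $1$ exactly when the answer is correct. $\square$

Fix such a program, and arrange it in levels $0,\cdots,s$. Level $0$ consists of $1,\beta_1,\cdots,\beta_N$. Every value of level $\ell+1$ is written as

$$UV=\Big(\frac{U+V}2\Big)^2-\Big(\frac{U-V}2\Big)^2, \tag{2.3}$$

where $V$ is a value of level $\ell$, and $U$ is such a value or the sum or difference of two of them. Values are carried upward by multiplication by $1$. So we may suppose that level $s$ contains $1,F_1,\cdots,F_J$, and the size remains polynomial.

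Let

$$a(t)=(1+t)^{1/3}-1,\qquad b(t)=(1+t)^{2/3}-1,\qquad \psi(t)=9a(t)^2=9\,(b(t)-2a(t)).$$

Since $b=2a+a^2$ and $t=3a+3a^2+a^3$, direct substitution gives

$$a^2+2a-b=0,\qquad ab+a+b-t=0,\qquad a^2-ab+b^2-at=0. \tag{2.4}$$

The third identity is the reason for using cube roots. It has no linear term, and its part in $(a,b)$ is positive definite.

For $|t|\le1/2$ we have $|a|\le|t|/2$ and $|3a-t|\le t^2$. Therefore

$$|\psi(t)-t^2|\le3|t|^3,\qquad 0\le\psi(t)\le3t^2, \tag{2.5}$$

and $\psi(t)=0$ only for $t=0$.

We now define a *perturbed program*. Put $p=2s+4$. Level $0$ is obtained by applying $\psi$ successively $p$ times to each of $\delta,\delta\beta_1,\cdots,\delta\beta_N$. The higher levels are computed by the right side of (2.3), with each square $t^2$ replaced by $\psi(t)$. Let $\tilde v$ be the perturbed counterpart of a value $v$. The total number $G$ of evaluations of $\psi$ does not depend on $\delta$, and we choose

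$$\delta=2^{-25G-14}. \tag{2.6}$$

**Lemma 2.2.** *Let $\beta\in\{0,1\}^N$. Then every argument of $\psi$ in the perturbed program has absolute value at most $\delta$. Moreover, $F_j(\beta)\ge1$ if and only if $2\tilde F_j-\tilde 1\ge0$, where $\tilde1$ is taken on level $s$.*

**Proof.** Let $\varepsilon$ be the $p$-th iterate of $\psi$ at $\delta$. By (2.5) the iterates decrease, and $0<3\varepsilon\le(3\delta)^{2^p}$. Level $0$ consists of $\varepsilon,\varepsilon\beta_1,\cdots,\varepsilon\beta_N$.

Put $\varepsilon_\ell=\varepsilon^{2^\ell}$ and $W_\ell=2^{8\cdot4^\ell}$. Since $3\delta\le1/2$ and $2^p=16\cdot4^s$, we have $3\varepsilon W_s\le\delta$. We claim that the values of level $\ell$ satisfy

$$|v|\le W_\ell,\qquad |\tilde v/\varepsilon_\ell-v|\le\varepsilon W_\ell .$$

This is clear for $\ell=0$. Suppose that it holds for some $\ell<s$, and write $W=W_\ell$. An argument of $\psi$ on the next level has the form $t=\varepsilon_\ell(t_0+e)$, where $t_0=(U\pm V)/2$, $|t_0|\le2W$ and $|e|\le2\varepsilon W\le W$. Thus $|t|\le3\varepsilon W\le\delta$, and (2.5) gives

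$$|\psi(t)/\varepsilon_{\ell+1}-t_0^2|\le3\varepsilon(3W)^3+2\varepsilon W\cdot5W\le91\varepsilon W^3 .$$

The claim for $\ell+1$ follows, since $182W^3$ and $2W^2$ are at most $W^4=W_{\ell+1}$.

On level $s$, the number $(2\tilde F_j-\tilde1)/\varepsilon_s$ differs from the odd integer $2F_j-1$ by at most $3\varepsilon W_s<1$. Hence the two numbers have the same sign. $\square$

Number the evaluations of $\psi$ by $k=1,\cdots,G$ in the order of execution. Introduce variables $a_k,b_k$, and represent the result of the $k$-th evaluation by the linear form $9(b_k-2a_k)$. Let $z$ be the vector of all $\beta_j,a_k,b_k$, ranging over the box

$$Z=\{z\mid 0\le\beta_j\le1,\ |a_k|\le2\delta,\ |b_k|\le2\delta\}.$$

The $k$-th argument $t_k(z)$ is $\delta$, or $\delta\beta_j$, or a linear form in the $a_i,b_i$ with $i<k$. In the last case, the absolute values of its coefficients sum to at most $81<2^7$. The quantity $2\tilde F_j-\tilde1$ becomes a linear form $E_j(z)$.

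In accordance with (2.4), let

$$A_k=a_k^2+2a_k-b_k,\qquad B_k=a_kb_k+a_k+b_k-t_k,\qquad R_k=a_k^2-a_kb_k+b_k^2-a_kt_k,$$

$$P(z)=q^{G+1}\sum_{j=1}^N(\beta_j^2-\beta_j)+\sum_{k=1}^Gq^{G+1-k}R_k,\qquad q=2^{18}.$$

The transformed system is

$$\begin{aligned}&P(z)\pm A_k(z)\ge0,\quad P(z)\pm B_k(z)\ge0,&&k=1,\cdots,G,\\&P(z)+E_j(z)\ge0,&&j=1,\cdots,J,\\&z\in Z.\end{aligned} \tag{2.7}$$

It can be written down in polynomial time. For $\beta\in\{0,1\}^N$, let $z(\beta)$ be the point obtained by setting $a_k=a(t_k)$ and $b_k=b(t_k)$ successively.

**Theorem 2.1.** *The system (2.7) has the following properties.*

(i) *All its constraint functions are strongly convex quadratic polynomials.*

(ii) *Its solutions are exactly the points $z(\beta)$ for which $\beta\in\{0,1\}^N$ satisfies (2.2).*

**Proof.** (i) Let $z_0=\beta$, $z_k=(a_k,b_k)$ and $w_k=q^{G+1-k}$. We have $a^2-ab+b^2-at\ge(a^2+b^2)/4-t^2$ for all real $a,b,t$. So the homogeneous quadratic part of $R_k$ is at least $|z_k|^2/4-2^{14}\sum_{i<k}|z_i|^2$. That of $P$ is therefore at least

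$$\sum_{i=0}^G\Big(\frac{w_i}4-2^{14}\sum_{k>i}w_k\Big)|z_i|^2\ge\sum_{i=0}^G\frac{w_i}8|z_i|^2\ge2^{15}|z|^2 .$$

The homogeneous quadratic parts of $A_k$ and $B_k$ are at most $|z|^2$ in absolute value, and $E_j$ is linear. This proves (i).

(ii) By Lemma 2.2, every $z(\beta)$ lies in $Z$. By (2.4), all of $A_k,B_k,P$ vanish there. So, again by Lemma 2.2, $z(\beta)$ solves (2.7) if and only if (2.2) holds.

Conversely, let $z$ solve (2.7). Let $\beta^*$ be a binary vector nearest to its component $\beta$, and put $d=\sum_j|\beta_j-\beta_j^*|$. Write $\Delta$ for the value of a quantity at $z$ minus its value at $z(\beta^*)$. Define

$$e_0=\delta d,\qquad e_k=\max\{e_{k-1},|\Delta a_k|,|\Delta b_k|\},\qquad e=e_G .$$

It suffices to prove $e=0$.

We have $|t_k|\le2^8\delta$ on $Z$, and $|\Delta t_k|\le2^7e_{k-1}$. Each of $a_k^2$, $a_kb_k$, $b_k^2$ changes by at most $4\delta e$, and $a_kt_k$ changes by at most $2^9\delta e$. Hence $|R_k(z)|\le2^{10}\delta e$. Also $\beta_j^2-\beta_j\le-|\beta_j-\beta_j^*|/2$. With $\omega=2^{11}q^G\delta$, the first line of (2.7) now gives

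$$0\le\max\{|A_k(z)|,|B_k(z)|\}\le P(z)\le\omega e-d/2 .$$

It follows that $e_0\le2\omega e$. Since $4\delta\le\omega$, it also follows that

$$|2\Delta a_k-\Delta b_k|\le2\omega e,\qquad|\Delta a_k+\Delta b_k|\le|\Delta t_k|+2\omega e .$$

Solving for $\Delta a_k$ and $\Delta b_k$, we obtain $e_k\le2^7e_{k-1}+2\omega e$. By (2.6),

$$e\le2^{7G+2}\omega e=2^{25G+13}\delta e=e/2 .$$

Thus $e=0$ and $z=z(\beta^*)$. $\square$

## §3. Short Certificates of Feasibility

In this section the $g_i$ in (2.1) need not be quadratic. We include among them the $2n$ linear inequalities that define $X$.

**Assumption 3.1.** A rational number $\rho\in(0,1]$ is given with the input. For each $i$ there is a linear subspace $V_i\subset\mathbb R^n$ such that, for all $x\in X$,

$$\nabla^2g_i(x)w=0\quad(w\in V_i^\perp),\qquad u^T\nabla^2g_i(x)u\ge\rho|u|^2\quad(u\in V_i).$$

The subspaces need not be given. Every convex quadratic system satisfies this assumption with a $\rho$ of polynomial bit length. Indeed, the product of the nonzero eigenvalues of a rational symmetric matrix is, up to sign, a nonzero coefficient of its characteristic polynomial, and every eigenvalue is at most singly exponential.

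Let $L$ be the input length. We use the following consequence of quantifier elimination [4, Theorem 14.16]. A subset of $\mathbb R$ defined by an existential formula of length $\ell$ is also defined by a quantifier-free formula whose integer polynomials have degrees and coefficient bit lengths at most $2^{\mathrm{poly}(\ell)}$. By Cauchy's root bound, *every nonzero boundary point of such a set has absolute value greater than $2^{-2^{\mathrm{poly}(\ell)}}$.*

**Lemma 3.1.** *There is a polynomial $p_0$ such that, with $\gamma=2^{-2^{p_0(L)}}$, the following statements hold.*

(i) *If some $x\in\mathbb R^n$ satisfies $g_i(x)\ge-\gamma$ for all $i$, then (2.1) is feasible.*

(ii) *If (2.1) is feasible, then there are a feasible point $x^*$, an index set $I$ and numbers $\lambda_i\in[\gamma,1/\gamma]$, $i\in I$, such that*

$$x^*+\sum_{i\in I}\lambda_i\nabla g_i(x^*)=0,\qquad g_i(x^*)=0\quad(i\in I). \tag{3.1}$$

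**Proof.** (i) The function $\max_i(-g_i)$ is continuous, and it is coercive because of the box constraints. So it has a minimum $t_0$. The set of all $t$ for which some $x$ satisfies every inequality $g_i(x)\ge-t$ is $[t_0,\infty)$. If (2.1) is infeasible, then $t_0>0$, and hence $t_0>\gamma$ for a suitable $p_0$.

(ii) Let $x^*$ maximize $|x|^2/2$ on the feasible set. By convexity, the polytope

$$\{x\mid g_i(x^*)+\nabla g_i(x^*)^T(x-x^*)\ge0,\ i=1,\cdots,m\}\subset X$$

consists of feasible points, and it contains $x^*$. Thus $x^*$ also maximizes $|x|^2/2$ on this polytope. The Kuhn–Tucker conditions for linear constraints give (3.1), where $I$ is the set of indices of the positive multipliers.

For this $I$, consider all $t\in(0,1]$ such that (3.1) holds for some feasible point and some multipliers in $[t,1/t]$. They form a nonempty interval with left endpoint $0$, defined by an existential formula of length $\mathrm{poly}(L)$. Its right endpoint exceeds $\gamma$ for a suitable $p_0$. $\square$

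The Lagrangian in (3.1) is a sum of convex functions, so their Hessians cannot cancel. The proof of Theorem 3.1 rests on this fact. We also need a version of the Newton–Kantorovich theorem. All norms below are Euclidean norms or the corresponding operator norms.

**Lemma 3.2.** *Let $M\ge1$, $\eta=1/(32M^4)$ and $0<\zeta\le1$. Let $\Phi$ be a continuously differentiable map of a Euclidean space into itself. Suppose that*

(i) *$D\Phi$ is $M$-Lipschitz on the ball $|z-z_0|\le1$;*

(ii) *some invertible matrix $\Gamma$ satisfies $\|\Gamma^{-1}\|\le M$ and $\|D\Phi(z_0)-\Gamma\|\le M\eta$;*

(iii) *$|\Phi(z_0)|\le M\eta\zeta$.*

*Then Newton's method for $\Phi=0$, started within distance $4M^2\eta$ of $z_0$, is well defined. Its $T$-th iterate is within distance $2M^2\eta\zeta+2^{-2^T}$ of $z_0$.*

**Proof.** Let $\mathcal B$ be the ball about $z_0$ of radius $1/(4M^2)=8M^2\eta$. On $\mathcal B$ we have $\|D\Phi-\Gamma\|\le1/(2M)$, and hence $\|(D\Phi)^{-1}\|\le2M$. The map $z\mapsto z-\Gamma^{-1}\Phi(z)$ is $\frac12$-Lipschitz on $\mathcal B$ and moves $z_0$ by at most $M^2\eta\zeta$. So $\Phi$ has a zero $\hat z$ with $|\hat z-z_0|\le2M^2\eta\zeta$.

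By Taylor's formula, a Newton step takes $z\in\mathcal B$ to a point $z'$ with $|z'-\hat z|\le M^2|z-\hat z|^2$. Initially $|z-\hat z|\le6M^2\eta\le1/(2M^2)$. Therefore the distance to $\hat z$ does not increase, all iterates lie in $\mathcal B$, and after $T$ steps this distance is at most $2^{-2^T}$. $\square$

**Theorem 3.1.** *Suppose that*

(i) *Assumption 3.1 holds;*

(ii) *the system (2.1) is feasible.*

*Then there is a feasible point $x^*$ with the following property. For every integer $p\ge1$, some rational program without inputs, of length polynomial in $L$ and $p$, computes the coordinates of a point $\hat x$ with $|\hat x-x^*|\le2^{-2^p}$.*

**Proof.** Take $x^*$ and $\lambda_i$ from Lemma 3.1, and write $I=\{1,\cdots,k\}$. If $k=0$, then $x^*=0$, so we may suppose $k\ge1$. Only the existence of the program is asserted, and its discrete choices may depend on $x^*$ and $\lambda$.

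*Step 1. Normalization.* Choose $C=2^{\mathrm{poly}(L)}\ge1$ bounding the derivatives of orders $1,2,3$ of all $g_i$ within distance $1$ of $X$. Put

$$K=C/\rho,\qquad M=5k^24^kK,\qquad\eta=1/(32M^4).$$

Thus $1/\eta\le2^{\mathrm{poly}(L)}$.

Let $\pi_i$ be the orthogonal projection onto $V_i$. For $w\in V_i^\perp$, the polynomial identity $\nabla^2g_i(x)w=0$ extends from $X$ to $\mathbb R^n$. Hence $g_i$ is the sum of a linear function and a polynomial in $\pi_ix$. Whenever $|\pi_i(x-x^*)|\le1$, we therefore have

$$|D^jg_i(x)[u_1,\cdots,u_j]|\le C\,|\pi_iu_1|\cdots|\pi_iu_j|,\qquad j=2,3. \tag{3.2}$$

Let $Q=\mathrm{Id}+\sum_{i=1}^k\lambda_i\nabla^2g_i(x^*)$, and introduce the variable $u$ by $x=x^*+Q^{-1/2}u$. This variable is used only in the analysis. Set

$$h_0(u)=|x|^2/2,\qquad h_i(u)=\lambda_ig_i(x),\qquad\tau_i=\sqrt{\rho\lambda_i}\qquad(1\le i\le k).$$

By (3.1) and the definition of $Q$,

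$$\sum_{i=0}^k\nabla h_i(0)=0,\qquad\sum_{i=0}^k\nabla^2h_i(0)=\mathrm{Id},\qquad h_i(0)=0\quad(i\ge1). \tag{3.3}$$

All terms of $Q$ are positive semidefinite, so $Q\succeq\mathrm{Id}+\tau_i^2\pi_i$. Consequently $|x-x^*|\le|u|$ and $|\pi_i(x-x^*)|\le|u|/\tau_i$. Now (3.2) gives

$$\|D^2h_i(u)\|\le K,\qquad\|D^3h_i(u)\|\le K/\tau_i\qquad\text{for }|u|\le\tau_i. \tag{3.4}$$

*Step 2. Initial data.* Choose a rational point $\tilde x$ of polynomial bit length with $|\tilde x-x^*|\le\eta$. Choose numbers $\tilde\lambda_i=\theta_i\lambda_i$ with $|\theta_i-1|\le\eta$, each of the form $c\,2^e$ with integers $c,e$ of polynomial bit length. This is possible because $\lambda_i\in[\gamma,1/\gamma]$. By repeated squaring, a rational program of polynomial length computes all these numbers.

Let $\hat g_i$ be the Taylor polynomial of degree two of $g_i$ at $\tilde x$, and let $\hat h_i(u)=\lambda_i\hat g_i(x)$. The difference $\hat g_i-g_i$ depends only on $\pi_ix$, and its derivatives of orders $0,1,2$ at $x^*$ have norm at most $C\eta$. Together with (3.2) at $\tilde x$, this gives

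$$\|D^j(\hat h_i-h_i)(0)\|\le K\eta\,\tau_i^{2-j}\quad(j=0,1,2),\qquad\|D^2\hat h_i\|\le K,\qquad D^3\hat h_i=0. \tag{3.5}$$

*Step 3. Ordering the constraints.* Let $v_i=\nabla h_i(0)$. Renumber the indices successively so that, among $v_j,\cdots,v_k$, the vector $v_j$ is farthest from the span of $v_1,\cdots,v_{j-1}$. Call this distance $\sigma_j$. Then $\sigma_1\ge\cdots\ge\sigma_k\ge0$.

Suppose that $\sigma_l>0$, and let $U=(e_1,\cdots,e_l)$ be obtained from $v_1,\cdots,v_l$ by Gram–Schmidt orthonormalization. By the ordering, $|e_j^Tv_i|\le\sigma_j$ for all $i$. Hence

$$(v_1,\cdots,v_l)=U\,\mathrm{diag}(\sigma_1,\cdots,\sigma_l)\,S,$$

where $S$ is upper triangular, with unit diagonal and entries of absolute value at most $1$. By back substitution, all absolute row and column sums of $S^{-1}$ are at most $2^k$. Thus

$$\text{the least singular value of }(v_1,\cdots,v_l)\text{ is at least }2^{-k}\sigma_l. \tag{3.6}$$

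For $i>l$, applying $S^{-1}$ to the vector $(e_j^Tv_i/\sigma_j)_{j\le l}$ gives

$$v_i=\sum_{j\le l}c_{ji}v_j+w_i,\qquad|c_{ji}|\le2^k,\qquad|w_i|\le\sigma_{l+1}. \tag{3.7}$$

The last statement also holds for $l=0$, with $w_i=v_i$.

*Step 4. The program.* Let $r_0$ be the largest of $\|Q\|^{1/2}$ and all $\sigma_i,\tau_i$. Since $\lambda_i\le1/\gamma$ and $|v_i|\le C\lambda_i$, we have $1\le r_0\le2^{2^{\mathrm{poly}(L)}}$. List $r_0$, the number $2^{-2^p}$, and all $\sigma_i,\tau_i$ between them as

$$r_0>r_1>\cdots>r_s=2^{-2^p},\qquad s\le2k+1 .$$

Choose $T\le\mathrm{poly}(L)+p$ such that $r_02^{-2^T}\le\eta r_s$.

The program starts at $x=\tilde x$ and performs one stage for each $r=r_0,\cdots,r_{s-1}$. In the stage for $r$, let $l$ be the number of indices with $\sigma_i\ge r$. Put $\bar g_i=g_i$ if $\tau_i\ge r$, and $\bar g_i=\hat g_i$ otherwise. The stage consists of $T$ Newton steps for the square system

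$$x+\sum_{i\le l}\nu_i\nabla\bar g_i(x)+\sum_{l<i\le k}\tilde\lambda_i\nabla\bar g_i(x)=0,\qquad\bar g_i(x)=0\quad(i\le l), \tag{3.8}$$

in the unknowns $(x,\nu_1,\cdots,\nu_l)$. It starts from the current $x$ and from $\nu_i=\tilde\lambda_i$.

By Gaussian elimination, each step takes $\mathrm{poly}(L)$ arithmetic operations. So the whole program has polynomial length, provided that its steps are well defined.

*Step 5. Analysis of a stage.* Let $r'$ be the scale following $r$. We claim that if $|u|\le3M^2\eta r$ at the start of the stage, then the stage is well defined and ends with $|u|\le3M^2\eta r'$.

Put $\zeta=r'/r$. Every $\sigma_i$ or $\tau_i$ smaller than $r$ is at most $r'$. Substitute $u=ry$ and $\nu_i=\lambda_i\mu_i$, and define

$$H_0(y)=r^{-2}|x|^2/2,\qquad H_i(y)=r^{-2}\lambda_i\bar g_i(x),$$

$$\Phi(y,\mu_1,\cdots,\mu_l)=\Big(\nabla H_0(y)+\sum_{i=1}^k\mu_i\nabla H_i(y),\ H_1(y),\cdots,H_l(y)\Big),$$

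where $\mu_i=\theta_i$ is constant for $i>l$. The system $\Phi=0$ arises from (3.8) by an invertible affine change of the unknowns and an invertible linear change of the equations. Newton's method is invariant under such changes.

For $1\le i\le k$, (3.3)–(3.5) give

$$\|D^2H_i(y)\|\le K,\qquad\|D^3H_i(y)\|\le K\qquad(|y|\le1), \tag{3.9}$$

$$|H_i(0)|\le K\eta\zeta,\qquad|\nabla H_i(0)-v_i/r|\le K\eta\zeta,\qquad\|\nabla^2H_i(0)-\nabla^2h_i(0)\|\le K\eta. \tag{3.10}$$

Indeed, if $\tau_i\ge r$, then (3.4) applies and the left sides in (3.10) vanish. Otherwise $\tau_i\le r'$ and (3.5) applies.

We apply Lemma 3.2 with $z_0=(0,\mu_1^0,\cdots,\mu_l^0)$ and $\Gamma$ given by

$$\mu_j^0=1-\sum_{i>l}(\theta_i-1)c_{ji},\qquad\Gamma=\begin{pmatrix}\mathrm{Id}&A\\A^T&0\end{pmatrix},\qquad A=r^{-1}(v_1,\cdots,v_l).$$

Write also $\mu_i^0=\theta_i$ for $i>l$. Then $|\mu_i^0-1|\le k2^k\eta\le1$ for all $i$.

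For condition (i), note that $|\mu_i|\le3$ on the unit ball about $z_0$. By (3.9), the upper left block of $D\Phi$ is $4kK$-Lipschitz there, and the off-diagonal part is $kK$-Lipschitz. The sum $5kK$ is at most $M$.

For condition (ii), every eigenvalue of $\Gamma$ is $1$ or $(1\pm\sqrt{1+4\alpha^2})/2$, where $\alpha$ is a singular value of $A$. By (3.6), $\alpha\ge2^{-k}$, so $\|\Gamma^{-1}\|\le2\cdot4^k\le M$. By (3.3), (3.9) and (3.10),

$$\|D\Phi(z_0)-\Gamma\|\le k^22^kK\eta+2kK\eta\le M\eta .$$

For condition (iii), the choice of $\mu^0$ cancels the large part of the error caused by the inexact multipliers. By (3.3) and (3.7), the first block of $\Phi(z_0)$ equals

$$\sum_{i>l}(\theta_i-1)\frac{w_i}r+\sum_{i=1}^k\mu_i^0\Big(\nabla H_i(0)-\frac{v_i}r\Big).$$

Since $|w_i|\le r'$, (3.10) yields $|\Phi(z_0)|\le4kK\eta\zeta\le M\eta\zeta$.

At the start of the stage $|y|\le3M^2\eta$, and $(\theta_1,\cdots,\theta_l)$ is within $2k^22^k\eta\le M^2\eta$ of $(\mu_1^0,\cdots,\mu_l^0)$. So Lemma 3.2 applies. The stage is well defined, and it ends with

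$$|u|\le2M^2\eta r'+r2^{-2^T}\le3M^2\eta r' .$$

This proves the claim.

The initial point $\tilde x$ has $|u|\le\|Q\|^{1/2}\eta\le\eta r_0$. By induction over the stages, the final point satisfies $|\hat x-x^*|\le|u|\le3M^2\eta r_s\le2^{-2^p}$. $\square$

**Corollary 3.1.** *There is a nondeterministic polynomial-time algorithm with a PosSLP oracle that, for every system (2.1) satisfying Assumption 3.1, accepts if and only if the system is feasible.*

**Proof.** Choose $p=\mathrm{poly}(L)$ with $C2^{-2^p}\le\gamma$. Guess a rational program for a point $\hat x$, of at most the length given by Theorem 3.1. Use the oracle to check that no division by zero occurs and that $g_i(\hat x)+\gamma\ge0$ for all $i$, computing $\gamma$ by repeated squaring.

If the system is feasible, Theorem 3.1 supplies a successful guess. If some guess succeeds, the system is feasible by Lemma 3.1(i). $\square$

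Assumption 3.1 covers polynomial constraints that are concavely curved near a point, the situation studied in [11]. Let $\varphi(x,y)$ be a fixed rational polynomial with $\varphi(0)=0$ and $\nabla\varphi(0)\ne0$, whose Hessian at $0$ is positive definite on the tangent line. For a large constant $q$, the polynomial $\varphi+q\varphi^2$ is strongly convex near $0$ and has the same sign as $\varphi$ there. Hence Corollary 3.1 applies to systems of linear constraints and constraints $\varphi(x_i,x_j)\ge0$ on a sufficiently small box about the origin.

## §4. Equivalence

We can now combine the two directions.

**Theorem 4.1.** *Each of the following problems, with rational data, is complete for $\mathrm{NP}^{\mathrm{PosSLP}}$:*

(i) *RCQ, or equivalently the decision version of (1.1) with quadratic data;*

(ii) *deciding whether a given box contains a point outside finitely many given open ellipsoids, the dimension being part of the input;*

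(iii) *deciding the feasibility, on a box, of a system of linear constraints and constraints of the form $y\le x^2$.*

*Moreover, the feasibility of polynomial systems (2.1) satisfying Assumption 3.1 reduces to each of these problems.*

**Proof.** Problems (ii) and (iii) are special cases of (i), and (i) is in the class by Corollary 3.1. By Lemma 2.1 and Theorem 2.1, every problem in the class reduces to a system (2.7). Each constraint of (2.7) removes an open ellipsoid or the empty set, and constraints of the second kind can be recognized and discarded. So (ii), and hence (i), is hard for the class.

To reduce (i) to (iii), use symmetric Gaussian elimination to write each constraint function as $\ell_0(x)+\sum_jd_j\ell_j(x)^2$, with rational affine functions $\ell_j$ and rational $d_j>0$. Replace the constraint by

$$\ell_0(x)+\sum_jd_jy_j\ge0,\qquad z_j=\ell_j(x),\qquad y_j\le z_j^2,$$

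with new variables in a box large enough to contain the values $\ell_j(x)$ and $\ell_j(x)^2$ for $x\in X$. This preserves feasibility.

For the last assertion, apply these reductions to the language accepted by the algorithm of Corollary 3.1. $\square$

**Corollary 4.1.** *RCQ is in NP if and only if PosSLP is in NP.*

**Proof.** PosSLP reduces to RCQ by Theorem 4.1. Conversely, an integer $V$ satisfies $V\le0$ exactly when $1-V>0$. So if PosSLP is in NP, then both answers of the oracle have NP certificates, and $\mathrm{NP}^{\mathrm{PosSLP}}=\mathrm{NP}$. $\square$

The next theorem answers the question on conversion raised in Section 1.

**Theorem 4.2.** *The following statements are equivalent:*

(i) *there is a polynomial-time, feasibility-preserving conversion of systems of increasing quadratic equalities on a box into systems (2.1) satisfying Assumption 3.1;*

(ii) *there is such a conversion of arbitrary polynomial systems into instances of RCQ;*

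(iii) $\exists\mathbb R=\mathrm{NP}^{\mathrm{PosSLP}}$.

**Proof.** By Theorem 4.1, (iii) implies (ii), and clearly (ii) implies (i).

Suppose that (i) holds. By [1], it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$. Replace each equation $x+y=z$ by

$$x+y+\bar z=5/2,\qquad z+\bar z=5/2,$$

with a new variable $\bar z\in[1/2,2]$. All left sides are now increasing on the box. Hence (i) and Corollary 3.1 give $\exists\mathbb R\subset\mathrm{NP}^{\mathrm{PosSLP}}$. The reverse inclusion follows from Theorem 4.1, since RCQ is in $\exists\mathbb R$. $\square$

The concavity of the objective function in (1.1) matters here. A quadratic system on a box can be rewritten as linear constraints together with equalities $y_j=z_j^2$. In the manner of [19], keep only the inequalities $y_j\le z_j^2$ and minimize the convex penalty $\sum_j(z_j^2-y_j)$. A value at most $0$ is attained exactly when the original system is feasible. So with a convex quadratic objective function, the decision problem is already $\exists\mathbb R$-complete.

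**Corollary 4.2.** *Deciding whether balls of given rational radii can be packed into a given rational box is in $\mathrm{NP}^{\mathrm{PosSLP}}$, even if the dimension is part of the input. In particular, packing disks into a square is not $\exists\mathbb R$-hard unless $\exists\mathbb R=\mathrm{NP}^{\mathrm{PosSLP}}$.*

**Proof.** For centers $x_i$ and radii $r_i$, containment in the box is a linear condition, and disjointness of the interiors reads $|x_i-x_j|^2-(r_i+r_j)^2\ge0$. This is an instance of RCQ. $\square$

Two questions remain for further work. We have not proved Corollary 3.1 for convex polynomials that violate Assumption 3.1, and we do not know whether disk packing is itself complete for $\mathrm{NP}^{\mathrm{PosSLP}}$.
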